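# THE POINCARÉ–BENDIXSON PROPERTY OF STOCHASTIC APPROXIMATIONS: SHARP CONDITIONS ON GAIN AND SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a planar Robbins–Monro algorithm, chain recurrence shows that a limit set without equilibria is a periodic orbit or an annulus of periodic orbits. We determine when the annulus can be excluded. We assume independent identically distributed inputs, a decreasing gain $\gamma_n$, bounded iterates, and noise that is bounded and Lipschitz in the state. a) If the averaged vectorfield is $C^r$, $r\ge1$, and $\sum\gamma_n^{\min(r+1/2,\,2)}<\infty$, then such a limit set is almost surely a single periodic orbit. b) For every regularly varying gain that violates this condition, there is a $C^r$ counterexample with additive nondegenerate noise. Thus $\sum\gamma_n^2<\infty$ suffices exactly when $r\ge3/2$, and the critical gain for $C^1$ fields is $n^{-2/3}$. c) For $r<1$ no gain suffices, even if integral curves are unique.

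**Key words.** stochastic approximations, Poincaré–Bendixson theorem, chain recurrence, Stokes drift

**AMS subject classifications.** 62L20, 34C25, 34C29

**Introduction.** Consider the algorithm

$$w_{n+1}-w_n=\gamma_nH(w_n,\xi_n)\tag{1}$$

and its averaged ordinary differential equation (ODE)

$$\frac{dw}{dt}=\overline H(w),\qquad \overline H(w)=E\,H(w,\xi_0).\tag{2}$$

Throughout, $\{\gamma_n\}$ is a *decreasing gain*: it is positive and nonincreasing, tends to zero, and has infinite sum.

Benaïm (1996) proved that, under classical noise conditions, the limit set $L$ of a bounded solution of (1) is connected and internally chain-recurrent for (2). The field need only be continuous with unique integral curves. He then asked when $L$ is an omega limit set of (2).

In the plane, and away from equilibria, the gap between the two notions is explicit. An omega limit set is a periodic orbit. A connected internally chain-recurrent set may also be an annulus of periodic orbits (Benaïm and Hirsch (1995); Benaïm (1999, §6)). Example 5.1 of Benaïm (1996) exhibits both possibilities. This suggests the following question.

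> *How fast must the gain decrease, for a given smoothness of $\overline H$, for (1) to obey the Poincaré–Bendixson theorem?*

We know of three earlier ways to exclude the annulus. The first is shadowing (Benaïm (1996, §5); Benaïm and Hirsch (1996); see also Schreiber (1997)). It applies to $C^1$ fields, but requires $\gamma_n$ to decay exponentially in $\gamma_0+\dots+\gamma_n$, which rules out every gain $n^{-\beta}$ with $\beta<1$. The second is to show that the ODE has no such annulus, as Jehiel and Satpathy (2024) do for a class of analytic fields. The third, which we regard as folklore, expands a $C^2$ first integral to second order and uses $\sum\gamma_n^2<\infty$.

For a $C^r$ field with $1\le r\le2$, that expansion suggests the condition $\sum\gamma_n^{1+r/2}<\infty$. We show that the right exponent is $\min(r+\frac12,2)$. The leading drift across the orbits is a derivative and can be removed by a corrector. The next term is quadratic in the roughness of the field and cannot be removed.

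The mechanism of our main example is the stochastic Stokes drift of Jansons and Lythe (1998); see also Blanchet, Dolbeault, and Kowalczyk (2009). For $r<1$ we use the escape of noisy trajectories from Peano points, in the spirit of Bafico and Baldi (1982). We also borrow averaging along closed orbits (Freidlin and Wentzell (1994)), perturbed test functions (Kushner (1984)), and construction by successive conjugations (Anosov and Katok (1970)).

The theorems are stated in §1, applied in §2, and proved in §§3 and 4. One estimate is deferred to the appendix (§5).

## 1. Main results

**Notation and definitions.** Let $\Phi$ be the flow of (2). Put $\tau_n=\sum_{i<n}\gamma_i$ and $\mathcal F_n=\sigma(\xi_i:i<n)$. The point $w_0\in\mathbf R^2$ is deterministic, and $L$ is the set of limit points of $\{w_n\}$.

For noninteger $r$, $C^r$ is the usual local Hölder class. Periodic orbits are nonconstant. A *band* is a compact annulus that is a union of periodic orbits.

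A gain is *regular* if $\inf_n\gamma_{2n}/\gamma_n>0$ and $\log\gamma_n/\log n$ converges. Every regularly varying gain is regular. We set
$$p(r)=\min\left(r+\tfrac12,\,2\right).$$

**A Poincaré–Bendixson theorem.** The first result needs no nondegeneracy of the noise.

THEOREM 1.1. *Let $\{w_n\}$ solve (1) in $\mathbf R^2$, and let $r\ge1$. Assume that*

- A1) *the $\xi_n$ are independent and identically distributed;*
- A2) *on bounded sets, $H(\cdot,\xi)$ is bounded and Lipschitz, uniformly in $\xi$;*
- A3) *$\{w_n\}$ is almost surely bounded;*
- A4) *$\overline H$ is $C^r$ (for $r=1$, locally Lipschitz is enough);*
- A5) *$\sum_n\gamma_n^{p(r)}<\infty$.*

*Then, almost surely, $L$ equals any periodic orbit that it contains. In particular, $L$ either contains an equilibrium or is a periodic orbit.*

**The converse.** Let the $\xi_n$ be independent copies of any bounded centered vector in $\mathbf R^2$ with nonsingular covariance.

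THEOREM 1.2. *Let $\{\gamma_n\}$ be a decreasing gain, and assume one of the following:*

(a) *$0<r<1$;*

(b) *$1\le r<3/2$, the gain is regular, and $\sum\gamma_n^{r+1/2}=\infty$;*

(c) *$r=\infty$ and $\sum\gamma_n^2=\infty$.*

*Then there are a $C^r$ field $\overline H$ with unique integral curves, a constant $c>0$, and a point $w_0$ such that the solution of*
$$w_{n+1}-w_n=\gamma_n(\overline H(w_n)+c\,\xi_n)$$
*is bounded and, almost surely, $L$ contains no equilibrium and is not a periodic orbit. If $\sum\gamma_n^q<\infty$ for some $q$, then $L$ almost surely contains a fixed band.*

## 2. Applications

**Power gains.** The two theorems give an exact threshold.

COROLLARY 2.1. *Let $r\ge1$ and let the gain be regular. The conclusion of Theorem 1.1 holds for all algorithms satisfying* A1–A4 *if and only if $\sum\gamma_n^{p(r)}<\infty$. For $\gamma_n=(n+1)^{-\beta}$ with $0<\beta\le1$, this means*
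$$\beta>\max\left(\frac12,\ \frac2{2r+1}\right).$$

**Isolated equilibria.** If equilibria are isolated, every point of a planar internally chain-recurrent set is an equilibrium, is periodic, or lies on a cycle of equilibria in that set (Benaïm and Hirsch (1995)). Theorem 1.1 therefore sharpens Corollary 3.13 of Benaïm (1996).

COROLLARY 2.2. *Assume* A1–A5 *and that equilibria are isolated. Almost surely, $L$ is either a single periodic orbit or a connected union of equilibria and cycles of equilibria.*

**Shadowing.** The gain $1/(n\log n)$ satisfies the shadowing condition of Benaïm (1996, Remark 5.5) for every $C^1$ field considered there. Theorem 1.2(a) shows that no gain plays this role for $C^r$ fields with unique integral curves when $r<1$, since the limit sets in that theorem are not omega limit sets.

## 3. Proof of Theorem 1.1

We may assume $r\le3/2$. By A3 we may also multiply $H$ by a smooth cutoff, so that it has compact support in $w$.

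Since $\sum\gamma_n^2<\infty$, the set $L$ is almost surely compact, connected, invariant, and internally chain-recurrent (Benaïm (1996, Prop. 2.1)). For fixed $t_0$ put
$$D_m=\max\{|w_n-\Phi_{\tau_n-\tau_m}(w_m)|:0\le\tau_n-\tau_m\le t_0\}.$$
Lemmas 4.2 and 4.4 of that paper and Burkholder's inequality give

$$D_m\to0\ \text{ a.s.},\qquad E(D_m^q\mid\mathcal F_m)\le C_q\gamma_m^{q/2}\quad(q\ge1).\tag{3}$$

PROPOSITION 3.1. *For each band $\mathcal A$, almost surely at most one component of $\mathbf R^2\setminus\mathcal A$ is visited infinitely often.*

Let us deduce the theorem. Suppose $L$ contains a periodic orbit $\Gamma$ and a point $w\notin\Gamma$. Take a short transversal issuing from $\Gamma$ on the side of $w$, with return map $\Pi$. For $s\notin\Gamma$ on the transversal and near $\Gamma$, the orbit arc and the segment joining $s$ to $\Pi(s)$ form a Jordan curve separating $\Gamma$ from $w$. This curve meets the connected set $L$.

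If $\Pi(s)\ne s$, one of the two closed regions bounded by the curve is positively invariant and is mapped into its interior by some $\Phi_t$. No point of the curve is then chain-recurrent, a contradiction. So $\Pi$ is the identity near $\Gamma$.

It follows that $\Gamma$ and $w$ are separated by a band whose boundary orbits pass through rational points. There are countably many such bands, so this has probability zero by Proposition 3.1. The last assertion of the theorem follows by applying the classical Poincaré–Bendixson theorem to an orbit in $L$.

We now prove the proposition. At any stage we may replace $\mathcal A$ by a smaller band.

**The Lipschitz case.** Using a transversal, choose a Lipschitz function $V$ that is constant along orbits and equals $0$ and $1$ on the two sides of a band contained in the interior of $\mathcal A$. It suffices to show that $V(w_n)$ converges.

Let $m_k$ be the first index with $\tau_{m_k}\ge k$. By (3), the oscillation of $V(w_n)$ on $[m_k,m_{k+1}]$ has expectation $O(\gamma_{m_k}^{1/2})$. By monotonicity of the gain, this is summable when $\sum\gamma_n^{3/2}<\infty$.

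**Coordinates.** From now on $1<r\le3/2$. Put
$$\alpha=r-1,\qquad \kappa=1+2\alpha\le2,$$
so that A5 reads $\sum\gamma_n^{1+\kappa/2}<\infty$.

After shrinking $\mathcal A$, choose $C^\infty$ coordinates $z=(\theta,x)$ near it, with $\theta\in\mathbf R/\mathbf Z$ and $v=d\theta(\overline H)>0$. Orbits solve $dx/d\theta=f(\theta,x)$ with $f\in C^r$. The algorithm becomes

$$z_{n+1}=z_n+\gamma_nG(z_n,\xi_n)+O(\gamma_n^2),\qquad EG=(v,vf).\tag{4}$$

The transverse noise $\zeta=G^2-fG^1$ is centered, bounded, and Lipschitz in $z$. Let $A=E\zeta^2/v$.

Suppose first that $A$ vanishes on $\mathcal A$. For $w_n\in\mathcal A$, the step is then almost surely parallel to $\overline H(w_n)$, so $w_{n+1}$ is within $O(\gamma_n^2)$ of the orbit of $w_n$. Hence $V(w_n)$ converges and we are done.

Otherwise, by shifting $\theta$ and shrinking $\mathcal A$, we may assume $A\ge c>0$ near $\theta=0$. Label the orbits of $\mathcal A$ as $x=\phi(\theta,y)$, with $y$ in a compact interval $\mathcal I$. Define
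$$J=\phi_y,\quad h=\log J,\quad a(\theta,y)=A(\theta,\phi(\theta,y)),\quad T(\theta,y)=\int_0^\theta ae^{-2h}(s,y)\,ds .$$

Start with the labeling $\phi(0,y)=y$, and then replace $y$ by a primitive of $T(1,y)^{-1/2}$. This $C^r$ change gives, for $0\le\theta\le1$,

$$T(1,y)=1,\qquad T(\theta,y)\asymp\theta,\qquad |T(\theta,y)-T(\theta,y')|\le C\theta|y-y'|^\alpha.\tag{5}$$

The function $a$ is Lipschitz. The functions $h$ and $h_\theta=f_x(\theta,\phi)$ are bounded and uniformly $\alpha$-Hölder in $y$. We extend $a,h,T$ to be constant in $y$ beyond each end of $\mathcal I$, which preserves these bounds and (5).

**Laps.** Fix a compact interval $\mathcal I'$ in the interior of $\mathcal I$. Take $t_0$ so large that each orbit of $\mathcal A$ makes two turns in time $t_0$. We consider only indices beyond a large deterministic one.

Call $m$ a *passage time* if the step from $w_{m-1}$ to $w_m$ lies in the chart, $\theta_{m-1}<0\le\theta_m$ for lifts near zero, and $x_m=\phi(0,Y)$ with $Y\in\mathcal I'$.

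The *lap* starting at $m$ ends at the first $\nu>m$ such that the lifted angle satisfies $\theta_\nu\ge1$, or $w_\nu\notin\mathcal A$, or $\tau_{\nu+1}-\tau_m>t_0$. It is *complete* if $\theta_\nu\ge1$ and $x_\nu=\phi(0,Y')$ for some $Y'\in\mathcal I$. Otherwise we set $Y'=Y$. The lap is complete whenever $D_m$ is below a fixed constant, and in all cases

$$|Y'-Y|\le C(D_m+\gamma_{m-1}).\tag{6}$$

The next lap starts at the first passage time not earlier than $\nu$. The starting times $m_1<m_2<\cdots$ are stopping times. Since $H$ is bounded, $\tau_{m_{i+1}}-\tau_{m_i}\ge c>0$.

Let $\sigma_j=j^{-2}$. A lap starting at $m$ has *level* $\sigma_j$ if $\sigma_{j+1}^2<\gamma_{m-1}\le\sigma_j^2$. It is *steady* if also $\gamma_n>\sigma_{j+1}^2$ whenever $\tau_n-\tau_m\le t_0$. Each level has a bounded number of unsteady laps. During a steady lap of level $\sigma$,

$$\gamma_n=\sigma^2(1+O(\sigma^{1/2})).\tag{7}$$

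Let $Z$ be standard normal, and put $P_tg(y)=Eg(y+\sqrt tZ)$ and $k(s,t,y)=P_t[h(s,\cdot)](y)$. Define

$$b_\sigma(y)=-\frac{\sigma^2}2\int_0^1ae^{-2h}(s,y)\;k_y(s,\sigma^2T(s,y),y)\,ds,\tag{8}$$

where $k_y$ is the derivative in the third argument. We write $\mathcal W_2$ for the quadratic Wasserstein distance.

LEMMA 3.2. *For a steady lap of level $\sigma$ with $Y=y$, conditionally on $\mathcal F_m$,*
$$\mathcal W_2(Y'-y,\sigma Z)\le C\sigma^r,\qquad E(Y'-y)=b_\sigma(y)+O(\sigma^\kappa).$$

The proof is in §5. The drift $b_\sigma$ can be of order $\sigma^r$, which is too large to be summed. The next lemma removes it.

LEMMA 3.3. *There are functions $u_\sigma$ on $\mathbf R$ such that*
$$|u_\sigma|\le C\sigma,\qquad|u_\sigma'|\le C\sigma^\alpha,\qquad|P_{\sigma^2}u_\sigma-u_\sigma+b_\sigma|\le C\sigma^\kappa.$$

*Proof.* We first show that $b_\sigma$ is nearly a derivative. The usual heat kernel estimates give
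$$|k-h|\le Ct^{\alpha/2},\qquad|\partial_y^ik|\le C_it^{(\alpha-i)/2}\quad(i\ge1),\qquad k_t=\tfrac12k_{yy}.$$
Smoothing in $y$, put $\tilde a=P_{\sigma^2}a$ and $\tilde T=P_{\sigma^2}T$. Then $|\tilde a-a|\le C\sigma$, $|\tilde a_y|\le C$, and $|\tilde a_{yy}|\le C/\sigma$. By (5),
$$\tilde T\asymp s,\qquad|\tilde T-T|\le Cs\sigma^\alpha,\qquad|\partial_y^i\tilde T|\le Cs\sigma^{\alpha-i}\quad(i=1,2).$$

For $\tilde h(s,y)=k(s,\sigma^2\tilde T(s,y),y)$, the chain rule now gives
$$|\tilde h-h|\le C\sigma^\alpha,\qquad|\partial_y^i\tilde h|\le C(\sigma\sqrt s)^{\alpha-i}\quad(i=1,2),$$
$$|\tilde h_y-k_y(s,\sigma^2T,y)|\le C\sigma^{2\alpha-1}s^{(\alpha-1)/2}.$$

Set
$$B(y)=\frac14\left(\int_0^1\tilde ae^{-2\tilde h}\,ds-1\right).$$
Since $T(1,\cdot)=1$, we have $|B|\le C\sigma^\alpha$. The powers of $s$ that arise in differentiating twice under the integral are integrable, because $\alpha>0$. Comparing with (8), we obtain

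$$|B^{(i)}|\le C\sigma^{\alpha-i}\quad(i=0,1,2),\qquad \sigma^2B'=b_\sigma+O(\sigma^{1+2\alpha}+\sigma^2).\tag{9}$$

Next we remove the low frequencies of $B$. Let $\lambda=\sigma^{1-\alpha}$ and
$$S=-\frac12\int_0^{\lambda^2}(P_tB)'\,dt.$$
Then $|S|\le C\sigma^\alpha\lambda=C\sigma$ and $S'=B-P_{\lambda^2}B$. Since $\sigma^2|(P_{\lambda^2}B)'|\le C\sigma^{2+\alpha}/\lambda=C\sigma^\kappa$, (9) gives
$$\sigma^2S''=b_\sigma+O(\sigma^\kappa).$$

Let $K$ be the Schwartz function with Fourier transform $\omega^2/(e^{\omega^2/2}-1)$, and let $K_\sigma=\sigma^{-1}K(\cdot/\sigma)$. Define
$$u_\sigma=\sigma^2S''-K_\sigma*S.$$
Comparing Fourier multipliers shows that $u_\sigma-P_{\sigma^2}u_\sigma=\sigma^2S''$. The bounds on $u_\sigma$ and $u_\sigma'$ follow from (9) and $|S|\le C\sigma$. □

**End of the proof of Proposition 3.1.** Let lap $i$ have level $\sigma(i)$ and labels $Y_i,Y_i'$. Put
$$\Delta_i=Y_i'-Y_i+u_{\sigma(i)}(Y_i')-u_{\sigma(i)}(Y_i),$$
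with $\Delta_i=0$ if there is no $i$th lap. Since $\alpha+r=\kappa$, the two lemmas give, for steady laps,
$$|E(\Delta_i\mid\mathcal F_{m_i})|\le C\sigma(i)^\kappa,\qquad E(\Delta_i^2\mid\mathcal F_{m_i})\le C\sigma(i)^2.$$

By the spacing of the laps, $\sum_i\sigma(i)^\kappa\le C+C\sum_n\gamma_n^{1+\kappa/2}<\infty$. By (3) and (6), the sum of $|\Delta_i|$ over unsteady laps has expectation at most $C\sum_j\sigma_j$. Hence $\sum_i\Delta_i$ converges almost surely.

Consider a run of complete laps $i,\dots,l$, each starting when the previous one ends. The correctors telescope within each level, so

$$|Y_l'-Y_i|\le|\Delta_i+\dots+\Delta_l|+C\sum_{j:\,\sigma_j\le\sigma(i)}\sigma_j.\tag{10}$$

The right side tends to zero as $i\to\infty$, uniformly in $l$.

Suppose both sides of $\mathcal A$ are visited infinitely often. Since the steps tend to zero, $w_n$ accumulates on the orbit labeled by the midpoint $y_0$ of $\mathcal I'$. By (3), there are then arbitrarily late laps with $Y_i$ arbitrarily close to $y_0$, and all late laps are complete.

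By (10) and induction, the run starting with such a lap keeps its labels in $\mathcal I'$ and never ends. The process therefore stays in $\mathcal A$, a contradiction. □

## 4. Proof of Theorem 1.2

The hypotheses are unchanged when the gain is multiplied by a constant. We may therefore assume that $\gamma_0$ is small and take $c=1$, absorbing the factor into $H$ at the end.

**A family of fields.** Use polar coordinates $(\theta,\rho)$, with $\theta\in\mathbf R/2\pi\mathbf Z$. Fix a smooth function $R(\rho)$ that equals $\rho$ near $0$, is positive on $(0,3)$, vanishes on $[3,6]$, and is negative on $(6,\infty)$. We also require $|R|=\|\xi_0\|_\infty+2$ on $[1,2]\cup[7,\infty)$.

Let $\chi$ be a smooth cutoff supported in $(0,10)$ and equal to $1$ on $[1/2,9]$. For a continuous $f$ on the cylinder with $\|f\|_\infty<1/100$, set
$$F_f=\partial_\theta+\big(\chi(\rho)f(\theta,\rho)+R(\rho)\big)\partial_\rho .$$

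Run the algorithm in Cartesian coordinates, with $\overline H=F_f$ and $|w_0|=4$. Since $\gamma_0$ is small, $\rho_n$ increases when it lies in $[1,2]$ and decreases when it lies in $[7,8]$. The process thus stays in $\{1\le\rho\le8\}$, where there is no equilibrium. We will make it visit both *targets*, $\{\rho>5\}$ and $\{\rho<4\}$, infinitely often.

Call $f$ *closed* if it is smooth, it and all its derivatives are bounded, and every solution of $d\rho/d\theta=f$ is $2\pi$-periodic.

Fix a closed $f$ and a target. Write the solutions as $\rho=\phi(\theta,y)$, with $\phi(0,y)=y$ for the outer target and $\phi(0,y)=-y$ for the inner one. For a small continuous $g(\theta,y)$, define $\tilde f$ by
$$\tilde f(\theta,\phi)=f(\theta,\phi)+\phi_y\,g.$$
Then $\|\tilde f-f\|_{C^r}\le C(f)\|g\|_{C^r}$, and $\tilde f$ is closed if $g$ is.

In the coordinates $z=(\theta,y)$, the field $F_{\tilde f}$ equals $\partial_\theta+(g+q)\partial_y$ wherever the process can be, with $q=R(\phi)/\phi_y$. We have $|y_n|\le9$, and $q\ge0$ off the target. The function
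$$a(z)=E\big(q(z)+dy_z(\xi_0)\big)^2$$
is smooth and positive. Outside the relevant range of $y$, we extend it with bounded derivatives and a positive lower bound.

For a smooth $V$ with $V_y\ge0$, and $w_n$ off the target, Taylor's formula gives

$$E\big(V(z_{n+1})-V(z_n)\mid\mathcal F_n\big)\ge\gamma_n\Big(V_\theta+gV_y+\frac{\gamma_n}2aV_{yy}-\mathcal E_n\Big),\tag{11}$$

where
$$\mathcal E_n=C\gamma_n\sup\Big(|DV|+|DV_\theta|+(|g|+\gamma_n)|V_{yy}|+\gamma_n|D^3V|\Big).$$
The supremum is over the ball of radius $C\gamma_n$ about $z_n$. The constant $C$ does not depend on $g$ or $V$.

We will use the following consequence of optional stopping.

(∗) *Let $V_n$ be uniformly bounded on $\{|y|\le9\}$, with $\sum\|V_{n+1}-V_n\|_\infty<\infty$. Suppose that, for large $n$ and off the target, the left side of (11) for $V_n$ is at least $e_n\ge0$, where $\sum e_n=\infty$. Then the target is almost surely visited infinitely often.*

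**The smooth case.** Under (c), take $f=g=0$ and $V=e^{Ky}$. For $K$ large and then $n$ large, the right side of (11) is at least a positive constant times $\gamma_n^2$. By (∗), both targets are visited infinitely often. The periodic orbits of $F_0$ are circles about the origin, so $L$ is not one of them.

If $\sum\gamma_n^q<\infty$ for some $q$, then $L$ is connected and invariant (Benaïm (1996, Prop. 2.1)). It therefore contains $\{4\le\rho\le5\}$.

This proves the theorem whenever $\sum\gamma_n^2=\infty$. We assume from now on that $\sum\gamma_n^2<\infty$.

PROPOSITION 4.1. *Assume* (a) *or* (b). *Let $f$ be closed with $\|f\|_\infty<1/100$, and fix a target, an integer $n_0$, and $\epsilon>0$. There are an integer $n_1$ and a closed $\tilde f$ with $\|\tilde f-f\|_{C^r}<\epsilon$ such that the process for $F_{\tilde f}$ visits the target during $[n_0,n_1]$ with probability greater than $1-\epsilon$.*

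Let us deduce the theorem. Targets are open and only finitely many steps are involved. So, by Fatou's lemma, a strict lower bound on the visiting probability survives uniformly small changes of the field.

Starting from $f_0=0$, construct closed functions $f_1,f_2,\dots$ by the proposition, with alternating targets. Choose the successive tolerances so small that $f_j$ converges in $C^r$ to a function $f$ with the following properties.

(i) All $f_j$ and $f$ have sup norm less than $1/100$.

(ii) The process for $F_f$ visits the $j$th target after time $j$ with probability greater than $1-2^{-j}$.

(iii) For $j\ge1$, $\|f-f_j\|_\infty\le e^{-j(L_j+1)}$, where $L_j$ is a Lipschitz constant of $F_{f_j}$.

By (iii) and Gronwall's inequality, each integral curve of $F_f$ is the limit of the curves of $F_{f_j}$ with the same initial point. Hence integral curves are unique, and those through $(0,\rho)$ with $4.1\le\rho\le4.9$ form a band in $\{4<\rho<5\}$.

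By (ii) and the Borel–Cantelli lemma, $L$ almost surely meets both sides of this band. Being connected and invariant, it contains the band. It remains to prove the proposition.

**Proof of Proposition 4.1 under (a).** Fix $\nu\in(r,1)$. For a large $G_0$ and a small $\ell$, set
$$\psi=\theta+y/\ell,\qquad G(\psi)=G_0|\sin(\psi/2)|^\nu,\qquad g=\ell\,(G(\psi)-1).$$
Then $\|g\|_{C^r}\le CG_0\ell^{1-r}$, and the equation $dy/d\theta=g$ becomes $d\psi/d\theta=G(\psi)$. We first show that this $g$ drives the process to the target, and then approximate it by closed functions.

For a constant $K$, define $\eta_n$ by $\gamma_n=K\ell^2\eta_n^{1+\nu}$, and put
$$W_n(\psi)=\Big(\sin^2\frac{\psi-\eta_n}2+\eta_n^2\Big)^{-\nu/2}.$$
Its mean $\overline W_n$ is at most the mean $\overline W$ of $|\sin(\psi/2)|^{-\nu}$, which is finite. For large $n$, the following hold with constants depending only on $\nu$:

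- $|W_n^{(i)}|\le C\eta_n^{-\nu-i}$ for $i=0,1,2$;
- $W_n'\ge c\,\eta_n^{-1-\nu}$ for $|\psi|\le\eta_n/2$;
- $GW_n\ge c\,G_0$ for $\eta_n/2\le|\psi|\le\pi$.

Take
$$V_n=\overline W\,y/\ell+\int_0^\psi(W_n-\overline W_n).$$
These functions are increasing in $y$ and uniformly bounded on $\{|y|\le9\}$. The derivative of $W_n$ with respect to its parameter $\eta$ has $L^1$ norm $O(\eta^{-\nu})$. Since $\eta_n$ decreases, $\sum\|V_{n+1}-V_n\|_\infty<\infty$.

A direct computation gives
$$\partial_\theta V_n+g\,\partial_yV_n+\frac{\gamma_n}2a\,\partial_y^2V_n\ \ge\ GW_n+\frac{Ka}2\eta_n^{1+\nu}W_n'-\overline W.$$
Choose $K$ so that the right side is at least $2$ for $|\psi|\le\eta_n/2$. Then choose $G_0>\overline W$ so that it is at least $2$ elsewhere. The error in (11) is $O(KG_0\ell)+o(1)$ as $n\to\infty$. For small $\ell$, (∗) therefore applies with $e_n=\gamma_n$, and we can choose $n_1$.

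Now let $\vartheta_j\ge0$ be smooth and $1$-Lipschitz, vanish near $0$, and satisfy $|\vartheta_j(x)-x|\le1/j$ for $x\ge0$. The integral
$$\int_0^{2\pi}\frac{d\psi}{\vartheta_j(G)+t}$$
tends to infinity as $t\downarrow0$. At $t=1/j$ it is at most $2\pi\overline W/G_0<2\pi$. So it equals $2\pi$ at some $t_j\in(0,1/j)$.

Let $G_j=\vartheta_j(G)+t_j$. Along $d\psi/d\theta=G_j$, the phase $\psi$ gains $2\pi$ exactly when $\theta$ does. Hence $g_j=\ell(G_j(\psi)-1)$ is closed. Moreover, $g_j\to g$ uniformly and $\|g_j\|_{C^r}\le CG_0\ell^{1-r}$. Taking $\ell$ small and then $j$ large proves the proposition. □

**Proof of Proposition 4.1 under (b).** Put $\alpha=r-1\in[0,\frac12)$ and $p=r+\frac12<2$. By regularity and the two summability conditions, $\gamma_n=n^{-\beta+o(1)}$ with $1/2\le\beta\le1/p$.

We build a traveling wave whose wavelength at each place matches the size of the noise at the time the process is due there. We will choose small constants $\varepsilon,\delta,\mu$, in this order, and then a large integer $k_0$.

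*Step 1. The wave.* Let
$$s_k=\gamma_{2^k}^{1/2},\qquad\ell_k=\delta s_k,\qquad d_k=\mu\min(1,2^ks_k^{2p}).$$
Consecutive terms of each sequence have ratios bounded above and below. We have $d_k=2^{-o(k)}$, while $\ell_k$ decays exponentially. Cauchy condensation gives $\sum d_k=\infty$. Also

$$\sum_k\frac{2^ks_k^4}{d_k^2}\le\mu^{-2}\sum_k\big(2^ks_k^4+2^{-k}s_k^{4-4p}\big)<\infty,\tag{12}$$

because $\sum\gamma_n^2<\infty$ and $\beta(2p-2)\le2-2/p<1$.

Put $b_{k_0}=-9$ and $b_{k+1}=b_k+d_k$. Let $k_1$ be the first index with $b_{k_1}>9$. For $k_0-2\le k\le k_1+2$, let $\ell(y)$ pass from $\ell_k$ to $\ell_{k+1}$ on $[b_k,b_{k+1}]$ by a rescaling of a fixed smooth step function. Extend $\ell$ by constants. For large $k_0$,

$$|\ell^{(i)}|\le\ell^{1-i/4},\qquad i=1,2,3.\tag{13}$$

Set $\lambda=\varepsilon\ell^\alpha$, $X(y)=\int_0^y\ell^{-1}$, and $\psi=\theta+X(y)$. Define
$$I=X+\lambda\sin\psi+\frac{\lambda^2}4\sin2\psi,\qquad g=-I_\theta/I_y.$$
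We have
$$I_\theta=\lambda\cos\psi+\tfrac12\lambda^2\cos2\psi,\qquad\ell I_y=1+I_\theta+O(\lambda\ell^{3/4})>0.$$
Thus $I$ is a first integral of $dy/d\theta=g$ that is periodic in $\theta$ and increasing in $y$. So $g$ is closed. Expanding the quotient gives

$$g=\ell\Big(-\lambda\cos\psi+\frac{\lambda^2}2+O(\lambda^3+\lambda^2\ell^{3/4})\Big).\tag{14}$$

By (13), $|D^ig|\le C\varepsilon\ell^{r-i}$ for $i\le2$, with an absolute constant. To compare $Dg$ at two points, use the bound on $D^2g$ if their distance is less than half the value of $\ell$ at one of them, and the bound on $Dg$ otherwise. This gives $\|g\|_{C^r}\le C\varepsilon$, which is small enough if $\varepsilon$ is.

*Step 2. The drift.* We show that the noise averages out the oscillating term in (14) and leaves the positive one.

Fix $k\in[k_0,k_1)$. Consider $2^k\le n\le2^{k+1}$ and $y\in[b_{k-2},b_{k+3}]$. For $\delta$ small, independently of $k$,
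$$8\le\Lambda_n(\theta,y):=\frac{\gamma_na(\theta,y)}{2\ell(y)^2}\le C(\delta).$$
The periodic solution of $\partial_\theta c_n+(\mathrm i-\Lambda_n)c_n=1$ is
$$c_n(\theta,y)=-\int_\theta^\infty\exp\Big(\int_\theta^s(\mathrm i-\Lambda_n(t,y))\,dt\Big)ds.$$
It satisfies $|c_n|\le1/8$ and
$$|\partial_\theta^j\partial_y^ic_n|\le C\ell^{-i/4}\quad(i+j\le3),\qquad|c_{n+1}-c_n|\le C(\gamma_n-\gamma_{n+1})\ell^{-2}.$$

Let $u_n=\ell\lambda\operatorname{Re}(c_ne^{\mathrm i\psi})$ and $V_n=y+u_n$. Then
$$\partial_\theta u_n+\frac{\gamma_n}2a\,\partial_y^2u_n=\ell\lambda\cos\psi+O(\lambda\ell^{7/4}),\qquad|\partial_yu_n|\le\frac\lambda8+O(\lambda\ell^{3/4}).$$
In particular $\partial_yV_n>0$. The error $\mathcal E_n$ in (11) is $O(\ell^2)$.

Since $\alpha<1/2$, both $\ell^2$ and $\lambda\ell^{7/4}$ are $o(\ell\lambda^2)$ as $k_0\to\infty$. By (14), the bracket in (11) is therefore at least
$$\ell\lambda^2\big(\tfrac12-\tfrac18-O(\varepsilon)-o(1)\big)\ge\tfrac14\ell\lambda^2,$$
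where the constant in $O(\varepsilon)$ is absolute. So, off the target and for $y_n\in\mathcal K_k:=[b_{k-1},b_{k+2}]$,

$$E\big(V_n(z_{n+1})-V_n(z_n)\mid\mathcal F_n\big)\ge c_*\gamma_n^p.\tag{15}$$

Here $c_*>0$ depends on $\varepsilon$ and $\delta$, but not on $\mu$ or $k$. Put $d=\min(d_{k-1},d_k,d_{k+1})$. Fix $\mu$ so small that, for every $k$,

$$c_*\sum_{2^k\le n<2^{k+1}}\gamma_n^p>|\mathcal K_k|+d.\tag{16}$$

*Step 3. The crossing.* Sum the martingale parts of the increments in (15) over those $n\in[2^k,2^{k+1})$ with $y_n\in\mathcal K_k$. By Doob's inequality, all partial sums are at most $d/8$ in absolute value, outside an event of probability $C2^ks_k^4/d_k^2$.

Both $u_n$ and its total variation in $n$ over the block are $O(\ell_k)=o(d)$. Suppose that the exceptional event does not occur and that the target is not visited during the block. Then

$$y_{n'}-y_n\ge c_*\sum_{n\le i<n'}\gamma_i^p-\frac d2\tag{17}$$

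whenever $2^k\le n<n'\le2^{k+1}$ and $y_i\in\mathcal K_k$ for $n\le i<n'$.

Assume $y_{2^k}\ge b_k$. By (17), the process cannot leave $\mathcal K_k$ downward. By (16) and (17), it must exceed $b_{k+2}$ by time $2^{k+1}$. Steps are $o(d)$, so (17) keeps it above $b_{k+2}-d$ during any later return to $\mathcal K_k$ in the block. Hence $y_{2^{k+1}}\ge b_{k+1}$.

We have $y_{2^{k_0}}\ge b_{k_0}$, whereas $y_{2^{k_1}}\ge b_{k_1}>9$ is impossible. So the target is visited during $[2^{k_0},2^{k_1}]$ unless one of the exceptional events occurs. By (12), their total probability tends to zero as $k_0\to\infty$. □

REMARK 4.2. Regularity of the gain can be dropped from (b) if $\sum\gamma_n^{p'}=\infty$ for some $p'>r+\frac12$. In that case the sums of $\gamma_n^p$ over the blocks $\{n:s^2/2<\gamma_n\le s^2\}$ are unbounded as $s\to0$. Take $\ell\equiv\delta s$. Then (15) holds for all $y$ throughout the block, and optional stopping bounds the probability of missing the target by a constant divided by that sum. We do not settle the remaining borderline case for irregular gains.

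## 5. Appendix

**Proof of Lemma 3.2.** We use the following case of the results of Rio (2009) and Bobkov (2018). *If $S$ is a finite sum of independent centered real variables, each bounded by $b$ in absolute value, then*

$$\mathcal W_2\big(S,\sqrt{\operatorname{Var}S}\;Z\big)\le Cb,\tag{18}$$

*with an absolute constant $C$.*

Condition on $\mathcal F_m$ and shift indices so that $m=0$. We write $O_*(t)$ for a variable whose $L^q$ norm is at most $C_qt$ for every finite $q$. The label $y$ is fixed and often omitted.

*Step 1. The angle as time.* Extend $G$ from a neighborhood of $\mathcal A$ to the whole cylinder by composing it with a smooth truncation of $x$. All bounds, including $v\ge c>0$, then hold globally. Continue $z_n$ by (4) after the lap ends, and redefine $\gamma_n=\sigma^2$ for $\tau_n>t_0$. Thus (7) holds for all $n$.

Let $\bar z_n=(\bar\theta_n,\bar x_n)$ be the position at time $\tau_n$ of the ODE solution starting from $(0,\phi(0,y))$. As in (3),
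$$D:=\max_{\tau_n\le t_0}|z_n-\bar z_n|=O_*(\sigma).$$
Define
$$N(s)=\min\{n:\theta_n\ge s\},\qquad X(s)=x_{N(s)},\qquad M(s)=\sum_{n<N(s)}\gamma_n\zeta(z_n,\xi_n).$$

The increments of $\theta_n$ are $O(\sigma^2)$ and have conditional mean at least $c\sigma^2$. By Azuma's inequality, $P(N(1)>l)\le e^{-cl}$ for $l\ge C\sigma^{-2}$. For the same reason, the gaps between the successive record times $n_i$ of $\theta_n$ have uniformly exponential tails. Hence
$$\sum_{n_i<N(1)}(n_{i+1}-n_i)^2=O_*(\sigma^{-2}).$$

By (4),
$$x_{n+1}-x_n=f(z_n)(\theta_{n+1}-\theta_n)+\gamma_n\zeta(z_n,\xi_n)+O(\sigma^4).$$
Between two record times, the first terms on the right sum to
$$\int_{\theta_{n_i}}^{\theta_{n_{i+1}}}f(t,X(t))\,dt+O\big(\sigma^4(n_{i+1}-n_i)^2\big).$$
Consequently, uniformly for $0\le s\le1$,

$$X(s)=\phi(0)+\int_0^sf(t,X(t))\,dt+M(s)+O_*(\sigma^2).\tag{19}$$

We have $EM(s)=0$ by optional stopping, and $M(s)=O_*(\sigma)$ by Burkholder's inequality. Gronwall's inequality then gives $\eta(s):=(X(s)-\phi(s))/J(s)=O_*(\sigma)$.

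Put
$$\mathcal R(s,\eta)=\frac{f(s,\phi+J\eta)-f(s,\phi)-f_x(s,\phi)J\eta}{J}=O(|\eta|^r),$$
$$(\mathcal TM)(s)=\frac{M(s)}{J(s)}+\int_0^s\frac{M\,h_\theta}{J}\,dt.$$
Variation of constants in (19) yields

$$\eta(s)=(\mathcal TM)(s)+\int_0^s\mathcal R(t,\eta(t))\,dt+O_*(\sigma^2).\tag{20}$$

*Step 2. Gaussian approximation.* Define $\bar N$ and $\bar M$ like $N$ and $M$, with $\bar z_n$ in place of $z_n$. When $D\le1/2$, we have $|N(s)-\bar N(s)|\le C(1+D/\sigma^2)$. With the moment bounds above, this gives $E|N(s)-\bar N(s)|\le C/\sigma$.

By orthogonality of martingale increments and the Lipschitz bound on $\zeta$,
$$E|M(s)-\bar M(s)|^2\le C\sigma^4E|N(s)-\bar N(s)|+C\sigma^2ED^2\le C\sigma^3.$$
Moreover,
$$(\mathcal T\bar M)(s)=\sum_{n<\bar N(s)}\gamma_n\,\zeta(\bar z_n,\xi_n)/J(\bar\theta_n).$$
The summands are independent, centered, and $O(\sigma^2)$. By (7) and a Riemann sum, the variance is $\sigma^2(1+O(\sigma^{1/2}))(T(s,y)+O(\sigma^2))$. The standard deviation is therefore $\sigma\sqrt{T(s,y)}+O(\sigma^{3/2})$.

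Since $r\le3/2$, (18) and (20) give

$$\mathcal W_2\big(\eta(s),\sigma\sqrt{T(s,y)}\,Z\big)\le C\sigma^r.\tag{21}$$

*Step 3. The mean.* For a bounded $\alpha$-Hölder function $g$, let
$$Q_g(\eta)=\int_0^\eta(g(y+t)-g(y))\,dt.$$
Then

$$|Q_g(\eta)-Q_g(\eta')|\le C(|\eta|+|\eta'|)^\alpha|\eta-\eta'|.\tag{22}$$

For small $\eta$, define $\eta'$ by $\phi(s,y)+J(s,y)\eta=\phi(s,y+\eta')$. Then
$$\eta=\int_0^{\eta'}e^{h(s,y+t)-h(s,y)}\,dt,$$
$$\mathcal R(s,\eta)=\int_0^{\eta'}\big(h_\theta(s,y+t)-h_\theta(s,y)\big)e^{h(s,y+t)-h(s,y)}\,dt.$$
Expanding the exponentials and using (22), we get

$$\eta'=\eta-Q_{h(s,\cdot)}(\eta)+O(|\eta|^\kappa),\qquad\mathcal R(s,\eta)=Q_{h_\theta(s,\cdot)}(\eta)+O(|\eta|^\kappa).\tag{23}$$

The second relation holds for all $\eta$, since $\mathcal R$ and $Q$ are both $O(|\eta|)$.

Outside an event of probability $O(\sigma^8)$, $D$ is small, the lap is complete, and $\phi(1,Y')=X(1)$. So
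$$Y'-y=\eta(1)-Q_{h(1,\cdot)}(\eta(1))$$
up to an error $O(\sigma^\kappa)$ in $L^2$. Together with (21) and $T(1,y)=1$, this proves the first assertion of the lemma.

Now take expectations in (20) and use (23). By (21) and (22), replacing $\eta(s)$ by its Gaussian approximation inside $Q$ costs $O(\sigma^{\alpha+r})=O(\sigma^\kappa)$. Thus

$$E(Y'-y)=\int_0^1EQ_{h_\theta(s,\cdot)}\big(\sigma\sqrt{T(s,y)}\,Z\big)\,ds-EQ_{h(1,\cdot)}(\sigma Z)+O(\sigma^\kappa).\tag{24}$$

Finally, $\frac d{dt}EQ_g(\sqrt tZ)=\frac12(P_tg)'(y)$. Hence, for $s>0$,
$$\frac d{ds}EQ_{h(s,\cdot)}(\sigma\sqrt TZ)=EQ_{h_\theta(s,\cdot)}(\sigma\sqrt TZ)+\frac{\sigma^2}2ae^{-2h}\,k_y(s,\sigma^2T,y).$$
Integrating from $0$ to $1$ identifies the main term of (24) with $b_\sigma(y)$. □
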